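# Capacity Theorems for Broadcast Channels with More than Two Linear Channel State Components Known at the Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and El Gamal found the capacity region of the two-receiver broadcast channel in which each receiver observes one of two deterministic functions of the input, selected by an i.i.d. state that the sender does not know. We ask what happens to their linear examples when there are more components than input dimensions. For $t+1$ scalar linear components in general position on $t$ inputs, over a finite field of square order, we determine the private message capacity region for all state probabilities. It is a polygon given by an explicit linear program. Already with three components, the *UV* outer bound can be loose and Marton coding can require a cloud center. For the complex Gaussian channel with $t$ transmit antennas and two single-antenna receivers, the same polygon is the degrees of freedom region for any finite number of components and almost all gain vectors. For $t=2$ we find its maximum sum in closed form.

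## I. Introduction

Consider a two-receiver broadcast channel with $k$ channel components $\tilde Y_1,\dots,\tilde Y_k$ and an i.i.d. state $S=(S_1,S_2)\in[1:k]^2$, where $S_1\sim p$ and $S_2\sim q$. Receiver $j$ knows the state and observes $Y_j=\tilde Y_{S_j}$. The sender does not know the state and has a private message $M_j$ of rate $R_j$ for receiver $j$. Codes, achievability, and the capacity region $\mathscr C$ are defined as in [4].

We study two kinds of linear components:

$$\tilde Y_i=g_i^TX,\quad g_i,X\in\mathbb F_K^t,\qquad\text{and}\qquad \tilde Y_i=g_i^TX+Z_i,\quad g_i,X\in\mathbb C^t. \tag{1}$$

In the second model the $Z_i\sim\mathcal{CN}(0,1)$ are independent and the input has average power at most $P$. We assume throughout that $2\le t\le k$ and that the gain vectors are in *general position*, i.e., any $t$ of them are linearly independent.

Kim and El Gamal [1] solved the case of two deterministic components. They showed that Marton coding [2] without a cloud center, together with time sharing, meets the *UV* outer bound [3]. For $k=t=2$ they evaluated the capacity region of the first model in (1) and the sum degrees of freedom (DoF) of the second. Their results for $k>2$ concern binary erasure and binary symmetric components. It is natural to ask what happens in (1) when $k>t$, so that the components can no longer be controlled separately.

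General results do not answer this question. Marton's inner bound is not always tight [5], and the characterization of the capacity region in [6] has auxiliary alphabets of unbounded size. Capacity regions strictly inside the *UV* bound are known for certain products [7] and sums [8] of broadcast channels. For fading channels, Tse and Yates [10] solved the case of nested linear components, and Davoodi and Jafar [11] showed that the sum DoF collapses to one under bounded density assumptions on the gains.

The closest work on finitely many gain vectors concerns the *compound* channel, whose state is fixed but unknown [12]–[14]. With real generic gains and at least $t$ states per receiver, its sum DoF is $2t/(t+1)$ [13], [14]. State probabilities play no role there, and a single state shared by the two receivers reduces the sum DoF to one. In our setting $p$ and $q$ may overlap arbitrarily.

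All our results are expressed through one polygon. For a nonnegative vector $b$, write $b(T)=\sum_{i\in T}b_i$ and $|b|=b([1:k])$. Inequalities, minima, and the positive and negative parts $v^+,v^-\ge0$ of vectors are taken entrywise. Let

$$\mathcal B=\{b\in[0,1]^k:\ b_i\le b(T)\text{ for every }i\text{ and every }T\subseteq[1:k]\text{ of size }t\}.$$

Let $\mathscr D$ be the set of nonnegative pairs $(d_1,d_2)$ such that

$$\begin{aligned}
d_1&\le 1-p\cdot b,\\
d_2&\le 1-q\cdot a,\\
d_1+d_2&\le 2-p\cdot b-q\cdot a-p\cdot w,\\
d_1+d_2&\le 2-p\cdot b-q\cdot a-q\cdot w
\end{aligned}\tag{2}$$

for some $a,b\in\mathcal B$, where $w=(\mathbf 1-a-b)^+$. Allowing any $w\ge(\mathbf 1-a-b)^+$ gives the same set, so $\mathscr D$ is a convex polygon.

In Section II we show that $\mathscr C=(\log K)\mathscr D$ in the finite-field model when $k=t+1$ and $K$ is a square. In Section III we show that $\mathscr D$ is the DoF region of the Gaussian model for every $k$ and almost all gains. In Section IV we evaluate the maximum sum over $\mathscr D$ for $t=2$, and for general $t$ when no single state accounts for too much of the difference between $p$ and $q$. We also show that neither the scheme nor the converse of [1] suffices for three components.

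The main step is the converse, Proposition 1, which holds for all $k$ and $t$. It uses auxiliary receivers, in the spirit of Gohari and Nair [9] and of the channel enhancement in [10]. Ours are built from a dual solution of (2). Two of them erase each component with its own probability, and two others occasionally observe several components at once.

## II. Finite-field channel state components

In this section we consider the first model in (1) with $k=t+1$. The smallest case has three components related by $\tilde Y_3=\tilde Y_1+\tilde Y_2$.

**Theorem 1.** Let $K$ be the square of a prime power, and let $g_1,\dots,g_{t+1}\in\mathbb F_K^t$ be in general position. For all $p$ and $q$, the private message capacity region is $\mathscr C=(\log K)\mathscr D$.

*Proof.* Let $U_1,U_2$ be conditionally independent given $U_0$, and let $X$ be a function of $(U_0,U_1,U_2)$. By Marton's inner bound [2], [4, Ch. 8], $\mathscr C$ contains all nonnegative pairs such that

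$$\begin{aligned}
R_1&\le I(U_0,U_1;Y_1|S),\\
R_2&\le I(U_0,U_2;Y_2|S),\\
R_1+R_2&\le I(U_1;Y_1|U_0,S)+I(U_0,U_2;Y_2|S),\\
R_1+R_2&\le I(U_0,U_1;Y_1|S)+I(U_2;Y_2|U_0,S).
\end{aligned}\tag{3}$$

Suppose that for every $i$,

$$\begin{aligned}
I(X;\tilde Y_i)&\ge L, & I(X;\tilde Y_i|U_0)&\ge(1-w_i)L,\\
I(X;\tilde Y_i|U_0,U_2)&\le a_iL, & I(X;\tilde Y_i|U_0,U_1)&\le b_iL.
\end{aligned}\tag{4}$$

By the chain rule, each right-hand side in (3) is then at least $L$ times the corresponding one in (2). Achievability therefore follows from the next lemma, which is proved in Appendix A.

**Lemma 1.** Under the assumptions of Theorem 1, for all $a,b\in\mathcal B$ there exist such $(U_0,U_1,U_2,X)$ satisfying (4) with $L=\log K$.

For the converse, note that each component takes at most $K$ values and that any $t$ components determine $X$. Hence Proposition 1 below applies with $L=\log K$ and $c=0$. Since $\mathscr D$ is a convex polygon that is closed under decreasing a coordinate toward zero, we obtain $\mathscr C\subseteq(\log K)\mathscr D$. ∎

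The outer bound does not require linearity, and it allows any $k\ge t$.

**Proposition 1.** Let the components be conditionally independent given $X$. Suppose that for every $i$,

- (A1) $\sum_{\tau=1}^n I(X_\tau;\tilde Y_{i\tau})\le nL$ for every admissible input $X^n$;
- (A2) $I(X;\tilde Y_i|\tilde Y_T)\le c$ for every input distribution and every $T$ of size $t$.

Then for all $(R_1,R_2)\in\mathscr C$ and $\lambda_1,\lambda_2\ge0$,

$$\lambda_1R_1+\lambda_2R_2\le L\max_{d\in\mathscr D}(\lambda_1d_1+\lambda_2d_2)+c\min\{\lambda_1,\lambda_2\}.$$

*Proof.* We first dualize (2). The constraints $d_j\ge0$ can be dropped without changing the maximum, because (2) forces $d_j\le1$ and $(1,0),(0,1)\in\mathscr D$. Treat $w\ge0$ as a variable. Assign multipliers $\mu_1,\mu_2,\sigma_1,\sigma_2\ge0$ to the four inequalities in (2), and a multiplier vector $m\ge0$ to $w\ge\mathbf 1-a-b$. Let

$$\phi(v)=\max_{b\in\mathcal B}v\cdot b.$$

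By linear programming duality, there are multipliers such that $\lambda_j=\mu_j+\sigma_1+\sigma_2$, $m\le\sigma_1p+\sigma_2q$, and

$$\max_{d\in\mathscr D}(\lambda_1d_1+\lambda_2d_2)=\lambda_1+\lambda_2-|m|+\phi(m-\lambda_1p)+\phi(m-\lambda_2q).\tag{5}$$

By continuity, for each $i$ there is a level $\ell_i\ge0$ such that $p_i'=\min\{p_i,\ell_i\}$ and $q_i'=\min\{q_i,\ell_i\}$ satisfy $m_i=\sigma_1p_i'+\sigma_2q_i'$. Truncating at a common level ensures that

$$q_i'>p_i\ \Rightarrow\ p_i'=p_i,\qquad p_i'>q_i\ \Rightarrow\ q_i'=q_i.\tag{6}$$

For a vector $\pi\ge0$ with $|\pi|\le1$, let $Y_\pi$ be the memoryless receiver that observes $(i,\tilde Y_i)$ with probability $\pi_i$ and nothing with probability $1-|\pi|$. Given a code, define

$$F(\pi)=\tfrac1nI(X^n;Y_\pi^n),\qquad G_j(\pi)=\tfrac1nI(X^n;Y_\pi^n|M_j).$$

By Fano's inequality, $R_1\le F(p)-G_1(p)+o(1)$ and $R_2\le F(q)-G_2(q)+o(1)$. Since the messages are independent,

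$$F(\pi)-G_1(\pi)=\tfrac1nI(M_1;Y_\pi^n)\le\tfrac1nI(M_1;Y_\pi^n|M_2)\le G_2(\pi).$$

By memorylessness and (A1), $F(p)\le L$ and $F(p)\le F(p')+(1-|p'|)L$. Therefore

$$\lambda_1F(p)\le(\lambda_1-\sigma_1|p'|)L+\sigma_1\big(G_1(p')+G_2(p')\big).$$

The same holds with $(\lambda_2,\sigma_2,q,q')$ in place of $(\lambda_1,\sigma_1,p,p')$. Combining these bounds gives

$$\begin{aligned}
\lambda_1R_1+\lambda_2R_2\le{}&(\lambda_1+\lambda_2-|m|)L+\big[\sigma_1G_1(p')+\sigma_2G_1(q')-\lambda_1G_1(p)\big]\\
&+\big[\sigma_2G_2(q')+\sigma_1G_2(p')-\lambda_2G_2(q)\big]+o(1).
\end{aligned}\tag{7}$$

For $n=1$ the functions $G_j$ are linear in $\pi$, and the brackets are easily bounded in terms of $\phi$. For larger $n$ they need not be convex or concave. The following lemma, proved in Appendix B, shows that the bound still holds.

**Lemma 2.** Assume (A1) and (A2), and let $G(\pi)=\frac1nI(X^n;Y^n_\pi|M)$, where $M$ is one of the messages. Let $p$ be a pmf, $0\le p'\le p$, $q'\ge0$, and $|q'|\le1$. Suppose that $p_i'=p_i$ whenever $q_i'>p_i$. Then for $\sigma_1,\sigma_2\ge0$ and $\lambda\ge\sigma_1+\sigma_2$,

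$$\sigma_1G(p')+\sigma_2G(q')-\lambda G(p)\le L\,\phi(\sigma_1p'+\sigma_2q'-\lambda p)+\sigma_2c.$$

By (6), the lemma applies to both brackets in (7), with the roles of the receivers exchanged in the second. The proposition follows from (5) and $\sigma_1+\sigma_2\le\min\{\lambda_1,\lambda_2\}$. ∎

**Remark 1.** The inclusion $\mathscr C\subseteq(\log K)\mathscr D$ holds for every field and every $k$. If $k=t+1$ and $K$ is the $N$th power of a prime with $N$ odd, the construction in Appendix A can be carried out in an additive subgroup of order $K^{1-1/N}$. It then achieves $(1-1/N)(\log K)\mathscr D$. We do not know the exact region for such fields.

## III. Gaussian channel state components

We now turn to the second model in (1), and denote its capacity region by $\mathscr C(P)$.

**Theorem 2.** For all $p$ and $q$, the following statements hold.

(i) If $k=t+1$ and the gain vectors are in general position, then the Hausdorff distance between $\mathscr C(P)$ and $\log(1+P)\,\mathscr D$ is bounded by a constant that depends only on the gain vectors.

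(ii) If $k\ge t$ is arbitrary and the $kt$ gains are algebraically independent over $\mathbb Q$, as is the case for almost all gains, then $\mathscr C(P)/\log P\to\mathscr D$ in Hausdorff distance as $P\to\infty$.

*Proof.* For part (i), the last paragraph of Appendix A gives Gaussian inputs that satisfy (4) with $L=\log(1+P)$, up to additive constants. For part (ii) we use the following lemma, which is proved in Appendix C.

**Lemma 3.** Let the gains be algebraically independent, $a,b\in\mathcal B$, and $\epsilon>0$. For all large $P$ there are independent, finitely supported $U_1,U_2\in\mathbb C^t$ with $\|U_j\|^2\le P/9$ such that for every $i$,

$$H(g_i^TU_1)\le(a_i+\epsilon)\log P,\qquad H(g_i^TU_2)\le(b_i+\epsilon)\log P,$$

$$I\big(U_1+U_2;\,g_i^T(U_1+U_2)+Z_i\big)\ge(\min\{1,a_i+b_i\}-\epsilon)\log P.$$

Let $U_0$ be an independent isotropic Gaussian vector of power $P/9$, and set $X=U_0+U_1+U_2$. Since $1-w_i=\min\{1,a_i+b_i\}$, conditions (4) hold with $L=\log P$, up to $\epsilon\log P+O(1)$. Achievability follows from (3) by letting $\epsilon\to0$.

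For the converse to both parts, (A1) holds with $L=\log(1+P\max_i\|g_i\|^2)$. For $i\notin T$, write $g_i=\sum_{l\in T}\alpha_lg_l$. Then

$$I(X;\tilde Y_i|\tilde Y_T)\le h\Big(Z_i-\sum_{l\in T}\alpha_lZ_l\Big)-h(Z_i)=\log(1+\|\alpha\|^2).$$

Thus (A2) holds with a constant that does not depend on $P$, and Proposition 1 applies. ∎

## IV. Maximum sum rate

Let $D_\Sigma=\max_{d\in\mathscr D}(d_1+d_2)$. This is the sum capacity in units of $\log K$ in Theorem 1, and the sum DoF in Theorem 2. Write

$$\Delta_i=|p_i-q_i|,\qquad \Delta=\max_i\Delta_i,\qquad \delta=\tfrac12\sum_i\Delta_i,$$

so that $\delta$ is the total variation distance between the two state distributions.

**Theorem 3.** (i) For every $t$, $D_\Sigma\ge1+\frac{t-1}{t+1}\delta$, with equality if $\Delta\le\delta/t$.

(ii) For $t=2$ and all $k$, $p$, and $q$,

$$D_\Sigma=\max\Big\{1+\frac\delta3,\ \ 1+\frac\Delta2,\ \ \max_{i\ne j}(p_i+q_j)\Big\}.$$

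*Proof.* We prove the lower bounds here and the upper bounds in Appendix D. If $a$ and $b=\mathbf 1-a$ both belong to $\mathcal B$, then (2) gives $D_\Sigma\ge1+(p-q)\cdot a$. Taking $a_i=t/(t+1)$ where $p_i>q_i$, and $a_i=1/(t+1)$ elsewhere, yields $1+\frac{t-1}{t+1}\delta$.

Now let $t=2$. Take all entries of $a$ equal to $1/2$, except for a $0$ or a $1$ at a state with $\Delta_i=\Delta$. One of these two choices yields $1+\Delta/2$. Finally, let $b$ and $a$ be all ones except for $b_i=0$ and $a_j=0$, where $i\ne j$. Then $w=0$ and the sum is $p_i+q_j$. ∎

For $k=2$ and $p_1\ge q_1$, part (ii) reduces to the value $p_1+q_2$ found in [1]. For disjoint supports with all probabilities at most $1/t$, part (i) gives the compound value $2t/(t+1)$.

In the next two examples, $t=2$, $\tilde Y_3=\tilde Y_1+\tilde Y_2$, $K$ is a square, and information is measured in units of $\log K$.

**Example 1 (The *UV* outer bound is loose).** Let $p=(2/3,0,1/3)$ and $q=(0,2/3,1/3)$. By Theorems 1 and 3, the sum capacity is $4/3$. The *UV* bound consists of the pairs with $R_1\le I(U;Y_1|S)$, $R_2\le I(V;Y_2|S)$, and

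$$R_1+R_2\le\min\{I(U;Y_1|S)+I(X;Y_2|U,S),\ I(V;Y_2|S)+I(X;Y_1|V,S)\}$$

for some joint pmf of $(U,V,X)$. Let $X$ be uniform. Let $U$ reveal $\tilde Y_1$ with probability $3/4$ and $X$ otherwise, and define $V$ in the same way from $\tilde Y_2$. All four mutual informations then equal $3/4$, so the *UV* sum rate is at least $3/2$. Over $\mathbb F_4$, the sum capacity is $8/3$ bits, whereas the *UV* bound allows $3$ bits.

**Example 2 (The cloud center is needed).** Let $p=(1/2,0,1/2)$ and $q=(0,3/4,1/4)$. The choice $a=\frac25(1,0,1)$, $b=\frac35(0,1,1)$ in (2) shows that $(R_1,R_2)=(0.7,0.6)$ is in $\mathscr C$. This pair has $3R_1+2R_2=3.3$.

Now consider Marton coding with no $U_0$ and arbitrary, possibly dependent, $U_1,U_2$. Let $\alpha_i=I(U_1;\tilde Y_i)$, $\beta_i=I(U_2;\tilde Y_i)$, and $\iota=I(U_1;U_2)$. Then $\alpha_i+\beta_i\le1+\iota$. For $j\ne l$,

$$\alpha_i\le\iota+H(X|U_2)\le\iota+2-\beta_j-\beta_l,$$

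and the same holds with $\alpha$ and $\beta$ exchanged. The rates satisfy $R_1\le p\cdot\alpha$ and $R_1+R_2\le p\cdot\alpha+q\cdot\beta-\iota$. Hence

$$3R_1+2R_2\le\tfrac14(\alpha_3+\beta_3)+\tfrac14(\alpha_1+\beta_2+\beta_3)+\tfrac54(\alpha_1+\alpha_3+\beta_2)-2\iota\le3.25.$$

This scheme is therefore strictly suboptimal, even with time sharing.

## V. Conclusion

We determined the private message capacity region for $t+1$ linear components in general position over finite fields of square order. We also determined the Gaussian DoF region for any finite number of components with algebraically independent gains. In both cases Marton coding with a cloud center is optimal, and the converse comes from auxiliary receivers that erase or combine components. The exact region over other fields, and the DoF region for $k\ge t+2$ with algebraically dependent gains, remain open.

## Appendix A: Proof of Lemma 1

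The $t+1$ gain vectors satisfy a linear relation in which every coefficient is nonzero. After rescaling the outputs, we may take the input alphabet to be $\mathcal X=\{x\in\mathbb F_K^k:\sum_ix_i=0\}$, with $\tilde Y_i$ the $i$th coordinate. The nontrivial constraints defining $\mathcal B$ within $[0,1]^k$ are

$$b_i\le\sum_{l\ne i}b_l,\qquad i\in[1:k].\tag{8}$$

*Step 1: Reduction to entries in $\{0,\frac12,1\}$.* The line $a_i+b_i=1$ cuts the unit square into two closed triangles. For each $i$, choose one that contains the given pair $(a_i,b_i)$. Let $\Pi$ be the intersection of the product of these triangles with $\mathcal B^2$. On $\Pi$ the vector $w$ is affine in $(a,b)$. By including a time-sharing variable in $U_0$, it suffices to satisfy (4) at the vertices of $\Pi$.

Fix a vertex, and let $\Phi$ be the smallest face of the product of triangles that contains it. Suppose that the constraints (8) for $a_i$ and $a_j$ are both tight. Adding them gives $a_l=0$ for all $l\ne i,j$, at the vertex and hence on all of $\Phi$. The two equations therefore coincide on the affine hull of $\Phi$. The same is true for $b$.

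It follows that the vertex is determined within this affine hull by at most two equations, one in $a$ and one in $b$. In particular, $\dim\Phi\le2$. Parametrize the affine hull from an integer corner, using edge directions $(1,0)$, $(0,1)$, or $(1,-1)$ of individual triangles. The equations then have coefficients in $\{0,\pm1\}$ and integer constant terms. A nonsingular system of this kind in at most two unknowns has determinant $\pm1$ or $\pm2$. Thus all entries of the vertex are in $\{0,\frac12,1\}$.

*Step 2: Choice of subgroups.* Since $K$ is a square, the additive group of $\mathbb F_K$ has the form $\mathbb G\times\mathbb G$. Call the three subgroups

$$\Lambda_0=\{(g,g):g\in\mathbb G\},\qquad\Lambda_1=\mathbb G\times\{0\},\qquad\Lambda_2=\{0\}\times\mathbb G$$

*lines*. Any two distinct lines sum to the whole group. Let $A_i$ be $\{0\}$, a line, or the whole group according as $a_i=0$, $\frac12$, or $1$. Define $B_i$ from $b_i$ in the same way. We choose the lines so that

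$$A_i\subseteq\sum_{l\ne i}A_l,\qquad B_i\subseteq\sum_{l\ne i}B_l,\qquad A_i\ne B_i\text{ whenever both are lines}.\tag{9}$$

Call $a$ *mixed* if exactly one of its entries is $1$. In that case, (8) shows that at least two entries are $\frac12$, and the first condition in (9) holds whenever the lines are not all equal. If $a$ has two or more entries equal to $1$, the condition holds for any lines. If $a$ has none, (8) rules out a single entry $\frac12$, and the condition holds when all the lines are equal. The same applies to $b$.

If one of the two vectors is not mixed, give it the line $\Lambda_0$ throughout, and use only $\Lambda_1$ and $\Lambda_2$ for the other. If both are mixed, choose any nonconstant assignment for $a$. At least two lines remain available at each entry $\frac12$ of $b$, so $b$ also has a nonconstant assignment. This establishes (9).

*Step 3: The input.* Let $U_0$, $U_1$, and $U_2$ be independent and uniform on $\mathcal X$, $\mathcal X\cap\prod_iA_i$, and $\mathcal X\cap\prod_iB_i$, respectively. Set $X=U_0+U_1+U_2$. By (9), the $i$th coordinates of $U_1$, $U_2$, and $U_1+U_2$ are uniform on $A_i$, $B_i$, and $A_i+B_i$. These groups have orders $K^{a_i}$, $K^{b_i}$, and $K^{\min\{1,a_i+b_i\}}$. Hence (4) holds with equality for $L=\log K$. ∎

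For Theorem 2(i), view $\mathbb C$ as $\mathbb G\times\mathbb G$ with $\mathbb G=\mathbb R$, as in asymmetric complex signaling [15]. The three groups in Step 3 become real subspaces. Let $U_0,U_1,U_2$ be independent, zero-mean, and isotropic Gaussian on them, with input power $P/3$ on each nonzero subspace. A coordinate projection of real dimension $r$ then gives mutual information $\frac r2\log(1+P)+O(1)$. There are finitely many vertices to consider, so (4) holds up to a constant that depends only on the gains.

## Appendix B: Proof of Lemma 2

If $\sigma_2=0$, the left-hand side is nonpositive and $\phi\ge0$. Otherwise, scale so that $\sigma_2=1$, and write $\kappa=\sigma_1$ and $\mu=\lambda-\kappa-1\ge0$. With

$$v=(q'-p)-\kappa(p-p')-\mu p,$$

we must show that

$$G(q')-G(p)-\kappa\big(G(p)-G(p')\big)-\mu G(p)\le L\phi(v)+c.\tag{10}$$

We construct a receiver that sees $Y_p$ and some additional components. The term in $\kappa$ pays for the additional components, and the enhanced receiver is then compared with $Y_{q'}$.

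*Step 1: A lower bound on $\phi(v)$.* Let $\gamma$ be the largest number in $[0,|v^+|]$ such that

$$\psi(\gamma):=\sum_i\min\{v_i^-,\gamma\}-t\gamma\ge0.$$

We claim that

$$0\le|v^+|-\gamma\le\phi(v).\tag{11}$$

This is clear if $\gamma=|v^+|$. Otherwise $\psi(\gamma)=0$ and $\psi$ has negative slope to the right of $\gamma$. Thus $N=\{i:v_i^->\gamma\}$ has fewer than $t$ elements, and $v^-(N^c)=(t-|N|)\gamma$. Let $b$ equal $0$ on $N$, $1$ where $v_i>0$, and $1/(t-|N|)$ elsewhere. Then $b\in\mathcal B$ and $v\cdot b=|v^+|-\gamma$, which proves (11).

*Step 2: The enhanced receiver.* Let $s=(p-q')^+$. Since $v\le q'-p$ and $|q'|\le|p|=1$,

$$s\le v^-,\qquad 1\ge|s|\ge|(q'-p)^+|\ge|v^+|\ge\gamma.$$

Choose $0\le y\le s$ with $|y|=\gamma$. Since $\psi(\gamma)\ge0$, we can also choose $u$ with $y_i\le u_i\le\min\{v_i^-,\gamma\}$ and $|u|=t\gamma$. Let

$$x=\min\{u-y,\ \kappa(p-p')\},\qquad r=u-y-x.$$

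Suppose that $\gamma>0$. Consider the $t\times k$ matrix whose first row is $y/\gamma$ and whose other rows all equal $(u-y)/((t-1)\gamma)$. Its rows sum to one and its columns sum to at most one. By the Birkhoff–von Neumann theorem, it is an average of incidence matrices of injections $[1:t]\to[1:k]$. Hence there are a random set $T$ of size $t$ and a random element $i_0\in T$ such that

$$\gamma\,\mathsf P\{i_0=l\}=y_l,\qquad\gamma\,\mathsf P\{l\in T\setminus\{i_0\}\}=u_l-y_l.$$

Place each $l\in T\setminus\{i_0\}$ in $T_1$ with probability $x_l/(u_l-y_l)$, and in $T_2$ otherwise. Then $\gamma\,\mathsf P\{l\in T_1\}=x_l$ and $\gamma\,\mathsf P\{l\in T_2\}=r_l$.

Define random sets $A'\subseteq A\subseteq J$ as follows.

- With probability $\gamma$, let $A=\{i_0\}$ and $J=\{i_0\}\cup T_1$.
- With probability $p_i-y_i$, for each $i$, let $A=J=\{i\}$.
- Given $A=\{i\}$, let $A'=A$ with probability $p_i'/p_i$, and $A'=\emptyset$ otherwise.

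If $\gamma=0$, the first case does not occur and $x=y=r=0$. The receivers that observe the components in $A$ and in $A'$ are $Y_p$ and $Y_{p'}$. Moreover,

$$\mathsf P\{l\in J\setminus A\}=x_l,\qquad\mathsf P\{l\in A\setminus A'\}=p_l-p'_l.$$

*Step 3: The cost of the enhancement.* For $\Omega\subseteq[1:k]\times[1:n]$, let

$$\Gamma(\Omega)=I\big(X^n;(\tilde Y_{i\tau})_{(i,\tau)\in\Omega}\,\big|\,M\big),\qquad\Gamma(\Omega|\Omega')=\Gamma(\Omega\cup\Omega')-\Gamma(\Omega').$$

The observations are conditionally independent given $(X^n,M)$, so $\Gamma$ is monotone and submodular. Let $(A'_\tau,A_\tau,J_\tau)$ be i.i.d. copies of $(A',A,J)$, independent of the code and regarded as subsets of $[1:k]\times\{\tau\}$. Superscripts denote unions over time. Then $nG(p)=\mathsf E\,\Gamma(A^n)$ and $nG(p')=\mathsf E\,\Gamma(A'^n)$. Define

$$G_J=\frac1n\mathsf E\,\Gamma(J^n),\qquad e_l=\frac1n\sum_{\tau=1}^n\mathsf E\,\Gamma\big(\{(l,\tau)\}\,\big|\,A^n\setminus A_\tau\big).$$

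Add the elements of $J^n\setminus A^n$ to $A^n$ one at a time. By submodularity, the element $(l,\tau)$ increases $\Gamma$ by at most $\Gamma(\{(l,\tau)\}|A^n\setminus A_\tau)$. This quantity is independent of the sets drawn at time $\tau$, so $G_J-G(p)\le x\cdot e$.

Next, add the elements of $A^n\setminus A'^n$ to $A'^n$ one at a time. Since $A_\tau$ is a singleton, the set to which $(l,\tau)$ is added is contained in $A^n\setminus A_\tau$. The increase is thus at least the same quantity, so $G(p)-G(p')\ge(p-p')\cdot e$. Since $x\le\kappa(p-p')$ and $e\ge0$,

$$G_J-G(p)\le\kappa\big(G(p)-G(p')\big).\tag{12}$$

*Step 4: Comparison with $Y_{q'}$.* Let $Q_\tau$ be the set observed by $Y_{q'}$ at time $\tau$, drawn independently of everything else. For a fixed set $C\subseteq[1:k]$, let

$$f(C)=\frac1n\sum_{\tau=1}^n\mathsf E\,\Gamma\big(C\times\{\tau\}\,\big|\,J^{\tau-1}\cup Q_{\tau+1}^n\big).$$

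Write $\mathbf f=(f(\{1\}),\dots,f(\{k\}))$, and let $f^*$ be its largest entry. The function $f$ is monotone and subadditive. By submodularity, (A1) gives $f^*\le L$, and (A2) gives $f(C)\ge f^*-c$ for every $C$ of size $t$.

Telescoping $\Gamma(J^{\tau-1}\cup Q_\tau^n)-\Gamma(J^\tau\cup Q_{\tau+1}^n)$ over $\tau$, as in the Csiszár sum identity, gives

$$G(q')-G_J=q'\cdot\mathbf f-\mathsf E f(J).$$

The chain rule and $A^{\tau-1}\subseteq J^{\tau-1}$ give $G(p)\ge p\cdot\mathbf f$. By subadditivity,

$$f(\{i_0\}\cup T_1)\ge f(T)-\sum_{l\in T_2}f(\{l\}),$$

and therefore $\mathsf Ef(J)\ge(p-y)\cdot\mathbf f+\gamma(f^*-c)-r\cdot\mathbf f$. Combining these relations and using $\gamma\le1$,

$$G(q')-G_J-\mu G(p)\le z\cdot\mathbf f-\gamma f^*+c,\qquad\text{where } z=q'-p-\mu p+y+r.$$

We check that $z\le v^+$ by considering two cases.

- If $x_l=\kappa(p_l-p_l')$, then $z_l=v_l+u_l\le v_l+v_l^-=v_l^+$.
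- Otherwise $r_l=0$ and $p_l'<p_l$. The hypothesis of the lemma then gives $q_l'\le p_l$, so $z_l\le y_l-s_l\le0$.

Hence, by (11),

$$G(q')-G_J-\mu G(p)\le(|v^+|-\gamma)f^*+c\le L\phi(v)+c.$$

Adding (12) proves (10). ∎

## Appendix C: Proof of Lemma 3

Step 2 below uses the monomial alignment of [16], [17], which was combined with zero forcing in [13], [14]. Working with entropies of discrete inputs follows [18], [19]. The averaging in Step 3 is the usual argument for random projections; compare [20].

*Step 1: Decomposition of $\mathcal B$.* Call a vector *elementary* if, for some $0\le z<t$, it has exactly $z$ zero entries and each other entry is $1/(t-z)$ or $1$. We show that every nonzero $b\in\mathcal B$ is a nonnegative combination of elementary vectors.

Order the entries so that $0=b_0\le b_1\le\dots\le b_k$, and let $\Sigma=b_1+\dots+b_t$. Then $\Sigma\ge b_k>0$. Choose $z\in[0:t-1]$ with probability $(t-z)(b_{z+1}-b_z)/\Sigma$. Form the vector whose first $z$ entries are $0$ and whose other entries are $1/(t-z)$. Its $i$th entry has mean $\min\{b_i,b_t\}/\Sigma$.

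For each $i$ with $b_i>b_t$, independently replace the $i$th entry by $1$ with probability $(b_i-b_t)/(\Sigma-b_t)$. The resulting random vector is elementary and has mean $b/\Sigma$.

*Step 2: Realizing an elementary vector.* Let $h$ be elementary, with zero set $N$. Let $s=t-|N|$, $T=\{i:0<h_i<1\}$, and $\nu=s|T|$. Let $\mathbb L$ be the field generated over $\mathbb Q$ by the entries of $g_i$, $i\in N$. Choose a basis $v_1,\dots,v_t$ of $\mathbb L^t$ such that $g_i^Tv_l=0$ for $i\in N$ and $l\le s$.

The numbers $\alpha_{il}=g_i^Tv_l$, for $i\notin N$ and $l\le t$, are obtained from the remaining gains by an invertible $\mathbb L$-linear map. They are therefore algebraically independent over $\mathbb L$.

Fix an integer $D\ge2$. Let $\xi^{(1)},\dots,\xi^{(s)}$ be independent random polynomials in the $\nu$ numbers $\alpha_{il}$, $i\in T$, $l\le s$. Each has degree less than $D$ in every variable, with coefficients i.i.d. uniform on $[0:D-1]$. Set $\xi=\sum_{l\le s}v_l\xi^{(l)}$ and $\rho=sD^\nu\log D$. There are three cases.

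- If $i\in N$, then $g_i^T\xi=0$.
- If $h_i=1$, then $g_i^T\xi=\sum_{l\le s}\alpha_{il}\xi^{(l)}$ determines all the coefficients. Thus $H(g_i^T\xi)=\rho$.
- If $i\in T$, then $g_i^T\xi$ has degree at most $D$ in each variable and coefficients in $[0:sD-1]$. Its entropy is also at least that of one of its independent summands. Thus $D^\nu\log D\le H(g_i^T\xi)\le(D+1)^\nu\log(sD)$.

In every case, $H(g_i^T\xi)/\rho\to h_i$ as $D\to\infty$.

*Step 3: Random superposition.* Decompose $a$ and $b$ as in Step 1. For each elementary vector that occurs with weight $\omega$, take $\lfloor\omega\log P/\rho\rfloor$ independent copies of the corresponding $\xi$. Fix $D$ sufficiently large. For all large $P$, we obtain $O(\log P)$ independent vectors $\xi_j$, indexed by two disjoint sets $\mathcal N_1$ and $\mathcal N_2$, such that for every $i$,

$$\Big|\sum_{j\in\mathcal N_1}H(g_i^T\xi_j)-a_i\log P\Big|\le\frac\epsilon3\log P,\qquad\Big|\sum_{j\in\mathcal N_2}H(g_i^T\xi_j)-b_i\log P\Big|\le\frac\epsilon3\log P.$$

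Their distributions come from a finite list that does not depend on $P$. Let

$$U_1=\sum_{j\in\mathcal N_1}\theta_j\xi_j,\qquad U_2=\sum_{j\in\mathcal N_2}\theta_j\xi_j,$$

where the constants $\theta_j$ lie in the complex disc of radius $r=\sqrt P/(\log P)^2$. Then $\|U_1\|$ and $\|U_2\|$ are $O(\sqrt P/\log P)$. The power and entropy bounds of the lemma thus hold for every choice of $\theta$.

Fix $i$. Let $\eta=(g_i^T\xi_j)_j$, with pmf $p_\eta$, and let $I_i(\theta)$ be the mutual information in the lemma. Then

$$I_i(\theta)=I(\eta;\theta^T\eta+Z_i)=-\log e-\mathsf E\log\sum_{\eta'}p_\eta(\eta')\,e^{-|\theta^T(\eta-\eta')+Z_i|^2}.$$

Draw the $\theta_j$ independently and uniformly from the disc. Distinct values of $\eta$ differ in some coordinate by at least a constant $r_0>0$. For $\eta'\ne\eta$, the variable $\theta^T(\eta-\eta')+Z_i$ therefore has density at most $1/(\pi r^2r_0^2)$, and the exponential has mean at most $(rr_0)^{-2}$. Applying Jensen's inequality to $(\theta,Z_i)$ gives

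$$\mathsf E\,I_i(\theta)\ge-\log e-\mathsf E\log\big(p_\eta(\eta)+(rr_0)^{-2}\big)\ge\mathsf E\min\{-\log p_\eta(\eta),\,2\log(rr_0)\}-\log(2e).$$

The variable $-\log p_\eta(\eta)$ is a sum of $O(\log P)$ independent bounded terms. It has mean $H(\eta)$ and standard deviation $O(\sqrt{\log P})$. Hence

$$\mathsf E\,I_i(\theta)\ge\min\{H(\eta),\log P\}-O(\sqrt{\log P}).$$

On the other hand, for large $P$ the amplitude bound gives $I_i(\theta)\le\min\{H(\eta),\log P\}$ for every $\theta$. The $k$ deficits are thus nonnegative, and their sum has mean $O(\sqrt{\log P})$. Some $\theta$ therefore makes all of them $O(\sqrt{\log P})$. Since $H(\eta)\ge(a_i+b_i-2\epsilon/3)\log P$, this choice proves the lemma. ∎

## Appendix D: Proof of the upper bounds in Theorem 3

Let $0\le m\le(p+q)/2$. Averaging the last two inequalities in (2) and using $w\ge0$ and $w\ge\mathbf 1-a-b$ gives

$$D_\Sigma\le2-|m|+\phi(m-p)+\phi(m-q).$$

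Moreover, $\phi(v)=0$ whenever

$$\sum_i\min\{v_i^-,|v^+|\}\ge t\,|v^+|.\tag{13}$$

Indeed, for $b\in\mathcal B$, condition (13) implies that $v^-\cdot b$ is at least $|v^+|$ times the sum of the $t$ smallest entries of $b$. This is at least $|v^+|\max_ib_i\ge v^+\cdot b$.

We take $m=\min\{p,q\}+x-\zeta$, where $0\le x_i\le\Delta_i/2$ and $0\le\zeta\le\min\{p,q\}$. If both $m-p$ and $m-q$ satisfy (13), then

$$D_\Sigma\le1+\delta-|x|+|\zeta|.\tag{14}$$

Let $\mathcal I_1=\{i:p_i>q_i\}$ and $\mathcal I_2=\{i:p_i<q_i\}$.

*Part (i).* Take $x_i=\Delta_i/(t+1)$ and $\zeta=0$. For $v=m-p$ we have $|v^+|=\delta/(t+1)$. On $\mathcal I_1$, the entries $v_i^-=t\Delta_i/(t+1)$ are at most $|v^+|$ and sum to $t|v^+|$. Thus (13) holds, and by symmetry it also holds for $m-q$. The bound (14) equals $1+\frac{t-1}{t+1}\delta$.

*Part (ii).* The case $\delta=0$ is covered by part (i). Otherwise, assume without loss of generality that $\Delta=p_1-q_1$ and that state $2$ maximizes $q_i-p_i$.

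We use the following observation. Suppose that $\delta/4\le\beta\le\delta/2$ and that $\Delta_i\le\min\{2\beta,\delta-\beta\}$ on $\mathcal I_j$. Then $x$ can be chosen on $\mathcal I_j$ so that

$$(\Delta_i-\beta)^+\le x_i\le\Delta_i/2,\qquad x(\mathcal I_j)=\delta-2\beta.\tag{15}$$

To see this, note that the lower limits sum to at most $\delta-2\beta$, whether none, one, or several of them are positive. The upper limits sum to $\delta/2\ge\delta-2\beta$. Under (15), the numbers $\Delta_i-x_i$ for $i\in\mathcal I_j$ are at most $\beta$ and sum to $2\beta$.

There are three cases.

1. Suppose that $\Delta\le2\delta/3$. Take $\zeta=0$ and apply (15) with $\beta=\delta/3$ on both $\mathcal I_1$ and $\mathcal I_2$. Both vectors have $|v^+|=\beta$ and satisfy (13). The bound (14) equals $1+\delta/3$.

2. Suppose that $\Delta>2\delta/3$ and $\Delta_2\le\delta-\Delta/2$. Take $\zeta=0$, $x_1=\Delta/2$, and $x_i=0$ elsewhere on $\mathcal I_1$. Apply (15) with $\beta=\Delta/2$ on $\mathcal I_2$. Then $m-q$ has $|v^+|=\beta$ and satisfies (13). For $v=m-p$, we have $|v^+|=\delta-\Delta<\Delta/2=v_1^-$, and the other entries of $v^-$ sum to $\delta-\Delta$. Thus (13) holds again, and (14) equals $1+\Delta/2$.

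3. Suppose that $\Delta_2>\delta-\Delta/2$. The mass of $\min\{p,q\}$ outside $\{1,2\}$ is $1-\delta-q_1-p_2$. Choose $\zeta$ supported outside $\{1,2\}$ with
$$|\zeta|=\min\{\Delta/2+\Delta_2-\delta,\ \ 1-\delta-q_1-p_2\}.$$
Let $x_1=\delta-\Delta_2+|\zeta|$, $x_2=\delta-\Delta+|\zeta|$, and $x_i=0$ otherwise. Then $x_1\le\Delta/2$ and $x_2\le\Delta_2-\Delta/2\le\Delta_2/2$, so $x_1+x_2\le\Delta_2\le\Delta$. For $v=m-p$, we have $|v^+|=x_2\le\Delta-x_1=v_1^-$, and the other entries of $v^-$ sum to $x_2$. For $v=m-q$, we have $|v^+|=x_1\le\Delta_2-x_2=v_2^-$, and the other entries of $v^-$ sum to $x_1$. Thus both vectors satisfy (13), and (14) equals
$$1+\Delta+\Delta_2-\delta-|\zeta|=\max\{1+\Delta/2,\ p_1+q_2\}.$$

In each case the upper bound is one of the values shown to be achievable in Section IV. ∎
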